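# KILO: The Minimax Rates of Offline Reinforcement Learning and Imitation Learning from Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy learning from observations (PLfO) uses two datasets, one without rewards and one without actions. We determine what this separation costs in finite MDPs with rewards on state transitions. Fix the horizon, coverage and accuracy, and let $S$ be the number of states. Up to logarithms, competing with a deterministic policy takes *1)* $S$ samples in offline reinforcement learning (RL), *2)* $S^{5/3}$ samples in offline imitation learning from observations (ILfO), whether or not the demonstrations carry rewards, and *3)* $S^2$ samples in general PLfO. For ILfO and general PLfO, our upper and lower bounds match in the two sample sizes, the horizon, the coverage and the branching factor. One polynomial-time algorithm, Kernel-tested Imitation and Learning from Observations (KILO), attains all these rates. It is told neither the coverage nor how the datasets are related, and it can imitate with polynomially fewer samples than estimating the dynamics requires.

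## 1 Introduction

Recordings of a task often lack actions, and logs that contain actions often lack rewards. Li, Boots and Cheng (2023) introduced offline PLfO to use both kinds of data. Their formulation contains offline RL and offline ILfO, and they asked whether one algorithm can match the specialized algorithms for each case.

A full answer requires knowing how hard each case is. For tabular offline RL, the optimal sample complexity is linear in $S$ (Li et al., 2024), as it is for imitation with observed actions (Rajaraman et al., 2020). Once actions are missing, the guarantees known to us that cover all rewards $R(s,s')$ need order $S^2$ samples. This includes the guarantee for MAHALO, the algorithm of Li et al. (2023). These bounds pay for learning a reward, a discriminator or a model on all pairs of states.

We show when this cost is necessary and what replaces it otherwise (Table 1).

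**Table 1.** Samples needed for normalized suboptimality $\varepsilon$, up to logarithms, with equal dataset sizes and constant coverage. $H$ is the effective horizon. The comparator has at most $k$ successors per state. The last column takes $k=S$ and constant $H,\varepsilon$.

| Scenario | Action-free data | Sample complexity | $k=S$ |
|---|---|---|---|
| RL (known) | labeled copy of the dynamics data | $HS/\varepsilon^2$ | $S$ |
| RLfO | demonstrations with rewards | $HS/\varepsilon^2+S\min\{k^{2/3}/\varepsilon^{4/3},\,k^{3/4}/\varepsilon\}$ | $S^{5/3}$ |
| ILfO | demonstrations without rewards | $HS/\varepsilon^2+S\max\{k^{2/3}/\varepsilon^{4/3},\,k^{1/2}/\varepsilon^2\}$ | $S^{5/3}$ |
| PLfO | any labeled data with coverage | $HS/\varepsilon^2+Sk/\varepsilon$ | $S^2$ |

We make two contributions. First, we prove lower bounds that separate these scenarios and give the exchange rate between demonstrations and dynamics data. Second, we match them with KILO. At each state, it tests which actions could have produced the observed successors. A linear program then combines the surviving actions so that testing errors do not compound over the horizon.

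For a single state without labels, the testing problem is the one solved by Gerber and Polyanskiy (2022), and we build on their rate. Appendix A discusses earlier work further.

## 2 Preliminaries

**Markov decision process.** The MDP has $S$ states, $A$ actions, an unknown kernel $P$ and an unknown reward $R:\mathcal S\times\mathcal S\to[0,1]$. The initial distribution $d_0$ and the discount $\gamma\in[1/2,1)$ are known, and $H=1/(1-\gamma)$. Policies are stationary. We write $d^\pi(s)$, $d^\pi(s,a)$ and $d^\pi(s,x)$ for the normalized discounted occupancies, where $x$ denotes a next state. The return is normalized:
$$J(\pi)=\sum_{s,x}d^\pi(s,x)R(s,x)\in[0,1].$$

**Notation.** Let $PF(s,a)=\sum_xP(x|s,a)F(s,x)$ and $r=PR$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. TV is total variation distance.

## 3 Offline PLfO: Four Scenarios

### 3.1 Problem Formulation

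The dynamics dataset $\mathcal D_A$ has $n$ i.i.d. triples $(s,a,x)$ with $(s,a)\sim\mu$ and $x\sim P(\cdot|s,a)$. The action-free dataset $\mathcal D_R$ has $m$ i.i.d. pairs $(s,x)\sim\nu$. Except in ILfO, each pair is labeled with $R(s,x)$.

The learner competes with a deterministic policy $\pi$ such that, for all $s$ and $a$,
$$d^\pi(s,a)\le C\mu(s,a),\qquad |\operatorname{supp}P(\cdot|s,\pi(s))|\le k .$$
We call $N=n/C$ the effective size of $\mathcal D_A$. The learner knows $k$, and $k=S$ is always valid. It does not know $\mu$, $\nu$ or $C$.

### 3.2 Relation to Existing Formulations

We use the scenario names of Li et al. (2023).

**Offline RL.** $\mathcal D_R$ consists of the transitions of $\mathcal D_A$ with their labels.

**Offline RLfO.** $\mathcal D_R$ contains labeled demonstrations: $\nu(s,x)=d^\pi(s,x)$, and the datasets are independent.

**Offline ILfO.** This is RLfO with the labels removed.

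**General offline PLfO.** We assume only $d^\pi(s,x)\le C_R\,\nu(s,x)$ for an unknown $C_R$. The datasets may be dependent, and $\nu$ may come from another embodiment.

## 4 KILO

### 4.1 Solution Concept

A pessimistic learner gives unlabeled transitions zero reward. With demonstrations, this ignores useful information. If an action has the demonstrator's next-state distribution, it earns the demonstrator's expected reward, including on transitions that were never recorded. Equality of two distributions can be tested long before either can be estimated.

KILO therefore adds a *credit* to the pessimistic reward of each action that passes such a test. At each state, the credit can be collected only about as often as the demonstrator visits that state. This cap prevents the planner from exploiting testing errors. It also limits the damage when the data did not come from a demonstrator.

### 4.2 Realization by Linear Programming

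For sample sizes $u,v\ge0$, define
$$\rho_I(u,v)=\min\Big\{1,\ \frac1{\sqrt v}+\Big(\frac{k}{u\min\{u,v\}}\Big)^{1/4}+\Big(\frac{k^2}{u^2v}\Big)^{1/4}\Big\},$$
$$\rho_R(u,v)=\min\Big\{w,\ \Big(\frac{wk^2}{\bar u^2v}\Big)^{1/4}\Big\},\qquad w=\min\{1,k/v\},\quad \bar u=\min\{u,\max\{v,k\}\},$$
with $1/0=\infty$.

Let $L=\lceil c_1\log(2SAnm/\delta)\rceil$. The absolute constants $c_1,c_2,c_3$ are chosen sufficiently large, in that order. Let $n(s,a)$ and $m(s)$ be the counts in the two datasets, and put $n^+(s,a)=n(s,a)+L$. Let $\hat P$ be the empirical kernel, chosen arbitrarily where $n(s,a)=0$.

Cut the successors of $(s,a)$ in $\mathcal D_A$ into $3L$ blocks of size $u(s,a)=\lfloor n(s,a)/(3L)\rfloor$. Cut the successors of $s$ in $\mathcal D_R$ into $3L$ blocks of size $v(s)=\lfloor m(s)/(3L)\rfloor$. Put $w(s)=\min\{1,k/v(s)\}$.

**Step 1: Test.** Run the following test for every state $s$, ordered pair $a\ne a'$, and integers $1\le u\le\min\{u(s,a),u(s,a')\}$ and $1\le t\le v$, where $v=v(s)$.

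From the first blocks, take $u$ successors of $(s,a)$, $u$ of $(s,a')$, and $t$ of $s$ in $\mathcal D_R$. Let $W_x$ count the occurrences of $x$ among them, and put $\omega_x=1/(L+W_x)$.

Then perform $L$ rounds, each on fresh blocks. A round uses histograms $X,X'$ of $u$ successors each from $(s,a)$, a histogram $Y$ of $u$ successors from $(s,a')$, and a histogram $Z$ of $v$ successors from $\mathcal D_R$. With $\phi_x=\omega_x(X_x-Y_x)/u$, the round rejects if
$$\Big(\sum_x\phi_x\Big(\frac{X'_x}u-\frac{Z_x}v\Big)\Big)^2>\frac{20}{uv}\sum_x\phi_x^2(X'_x+Z_x).\tag{1}$$
Discard $a$ at $s$ if more than half of the rounds reject in some test.

**Step 2: Assign rewards $r^-$ and credits $B$.** Without labels, set
$$\tau(s,a)=c_2L\rho_I(u(s,a),v(s)),\qquad r^-=0,\qquad B=(1-\tau)_+ .$$

With labels, let $\Omega$ be the set of transitions in $\mathcal D_R$, and let $\Omega_1$ be the set of those in its first blocks. Let $\hat r_0(s)$ be the average of $R\mathbf 1_{\Omega_1^c}$ over the second block of $s$, truncated above at $Lw(s)$. It is zero if the block is empty. Set
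$$\tau(s,a)=c_2L\rho_R(u(s,a),v(s)),\qquad r^-=\hat P(R\mathbf 1_\Omega),$$
$$\tilde r=\hat P(R\mathbf 1_{\Omega_1})+\hat r_0,\qquad B=(\tilde r-\tau-r^-)_+ .$$
Reset $B(s,a)=0$ if every recorded transition of $(s,a)$ lies in $\Omega$.

In both cases, reset $B(s,a)=0$ for discarded actions.

**Step 3: Plan.** Let $\bar d(s)=\big(m(s)+\sqrt{Lm(s)}+L\big)/m$ and $e(N')=\sqrt{HSL/N'}$. For each power of two $N'\in[1,n]$, let $\mathcal Q(N')$ be the set of $f\ge0$ such that, for all $s$,
$$\sum_af(s,a)\le(1-\gamma)d_0(s)+\gamma\sum_{\bar s,\bar a}f(\bar s,\bar a)\hat P(s|\bar s,\bar a),\tag{2}$$
$$\sum_a\frac{f(s,a)}{n^+(s,a)}\le\frac1{N'}.\tag{3}$$
Solve
$$\max_{N',\,f\in\mathcal Q(N'),\,0\le y\le f}\ \langle f,r^-\rangle+\langle y,B\rangle-c_3e(N')\quad\text{s.t.}\quad\sum_ay(s,a)\le\bar d(s)\ \ \forall s.\tag{4}$$
Return $\hat\pi=\pi_f$, where $\pi_f(a|s)\propto f(s,a)$, with an arbitrary action where $f(s,\cdot)=0$.

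The algorithm runs polynomially many tests and solves $O(\log n)$ linear programs.

#### 4.2.1 Theoretical Properties

Define
$$\varepsilon^\star=\sqrt{\frac{HS}N}+\begin{cases}0&\text{RL},\\ \rho_R(N/S,\,m/S)&\text{RLfO},\\ \rho_I(N/S,\,m/S)&\text{ILfO},\\ C_RSk/m&\text{PLfO}.\end{cases}$$

**Theorem 4.1 (Upper bounds).** *In each scenario, with probability at least $1-\delta$, KILO satisfies*
$$J(\pi)-J(\hat\pi)\lesssim L^2\varepsilon^\star .$$
*In ILfO, the same bound holds for the TV distance between $d^{\hat\pi}(s,x)$ and $d^\pi(s,x)$, and hence for all rewards simultaneously.*

**Theorem 4.2 (Lower bounds).** *There is an absolute constant $c_0$ with the following property. Let $A\ge3$, $c_0\le k\le S$ and $C,C_R\ge c_0$. For RLfO, assume also that $N\le\max\{m,Sk\}$. In each scenario, every algorithm has an instance on which*
$$\mathbb E[J(\pi)-J(\hat\pi)]\gtrsim\frac{\min\{1,\varepsilon^\star\}}{\log^2k}.$$
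*In these instances, $\pi$ is optimal and $\mu$ is the occupancy of a behavior policy.*

In particular, up to logarithms and truncation at one, the minimax error of offline ILfO is
$$\sqrt{\frac{HS}N}+\sqrt{\frac Sm}+\Big(\frac{kS^2}{N\min\{N,m\}}\Big)^{1/4}+\Big(\frac{k^2S^3}{N^2m}\Big)^{1/4}.$$
The horizon appears only in the first term, which is already present in offline RL.

#### 4.2.2 Adaptation to Structure in the Data

**Offline ILfO.** At constant horizon and small constant error, imitation is possible, up to logarithms, exactly when
$$m\gtrsim S,\qquad N\gtrsim S\sqrt k,\qquad N^2m\gtrsim k^2S^3 .$$
The datasets can therefore substitute for each other. For $k=S$, the boundary runs from $(N,m)=(S^2,S)$ through $(S^{5/3},S^{5/3})$ to $(S^{3/2},S^2)$. At the middle point, a typical state has about $S^{2/3}$ samples for $S$ possible successors.

**Offline RLfO.** When $N,m\le Sk$, labels on the demonstrations do not improve the minimax rate. With larger datasets they can improve the dependence on $\varepsilon$, as Table 1 shows.

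**General offline PLfO.** If the reward data are known only to cover the comparator within a large enough constant, about $Sk$ labels are necessary. So no analysis based on reward coverage alone can recover the rates for demonstrations.

**Summary.** KILO performs the same computation in RL, RLfO and PLfO, and in ILfO it needs only to notice that labels are absent. In the ranges of Theorem 4.2, being agnostic to the scenario costs at most logarithmic factors. We do not determine the RLfO rate for $N>\max\{m,Sk\}$. Stochastic demonstrators and function approximation are also outside our results.

## A Related Work

**Offline RL.** Rashidinejad et al. (2021) analyzed pessimism under single-policy concentrability, and Li et al. (2024) obtained the optimal tabular rate. The RL row of Table 1 is theirs. The variance argument behind the optimal horizon dependence, and the instance in Appendix C.1, follow Azar et al. (2013). Yin and Wang (2021) treat reward-free offline RL under uniform coverage. Yu et al. (2022) assign zero reward to unlabeled data, as our $r^-$ does. Occupancy programs were used for imitation by Syed et al. (2008) and for offline RL by Ozdaglar et al. (2023), among others.

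**Learning from observations.** MAHALO allows general function classes and has a cube-root rate. With all transition rewards, its complexity term is of order at least $S^2$. Matching transition occupancies is the objective of Torabi et al. (2018). Sun et al. (2019) and Kidambi et al. (2021) give online guarantees that scale with the entropy of a discriminator class, which is again of order $S^2$ for all transition rewards. Ma et al. (2022) match state occupancies offline, but these do not determine the return under transition rewards. Morin et al. (2026) study inverse dynamics models. Our split into seen and unseen transitions resembles the sample splitting of Rajaraman et al. (2020).

**Distribution testing.** The exponent $2/3$ originates in closeness testing (Batu et al., 2000; Chan et al., 2014), as does the use of heavy outcomes to mask light ones. The function $\rho_I$ is the likelihood-free testing rate of Gerber and Polyanskiy (2022). Gerber et al. (2023) attain it with learned classifiers. Our weights $\omega$ use the flattening idea of Diakonikolas and Kane (2016). At equal sample sizes, $\rho_R$ has the form of the Hellinger testing rate of Daskalakis et al. (2018). Lemma C.2 follows the moment-matching method of Wu and Yang (2019). We prove the versions that we need.

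## B Theoretical Analysis

Below, "with high probability" means with failure probability at most $\delta/20$ after union bounds. Put $\xi(s,a)=\sqrt{L/n^+(s,a)}$. Summing (2) gives $\|f\|_1\le1$, so (3) and Cauchy–Schwarz give
$$\langle f,\xi\rangle\le\sqrt{SL/N'}\le e(N')\qquad\text{for }f\in\mathcal Q(N').\tag{5}$$

Both functions $\rho\in\{\rho_I,\rho_R\}$ are nonincreasing in each argument and satisfy
$$\rho(\lambda u,\lambda v)\le\rho(u,v)/\lambda\quad(0<\lambda\le1),\qquad \rho(u,v)\ge\min\{1,1/v\}.\tag{6}$$
For $v\ge1$ we also have $\rho_R(u,v)\ge\sqrt{w/v}$, because $\bar u\le k/w$ and $wv\ge1$.

When $s$ and $a$ are fixed, we write $q=P(\cdot|s,\pi(s))$ and $p=P(\cdot|s,a)$.

### B.1 Concentration Analysis

**Lemma B.1.** *Each of the following holds with high probability, for all $s$ and $a$.*

*(a) $n^+(s,a)\ge n\mu(s,a)/2$, $\ m(s)+L\ge m\nu(s)/2$, and $\nu(s)\le\bar d(s)\lesssim\nu(s)+L/m$.*

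*(b) Every transition with $\nu(s,x)\ge L/m$ occurs in $\mathcal D_R$.*

*(c) For a given $F:\mathcal S^2\to[0,1]$ independent of $\mathcal D_A$, $|(\hat P-P)F|\lesssim\xi$.*

*(d) In RLfO, $(s,x)\notin\Omega_1$ implies $q_x\le L/v(s)$. Moreover, $r_0(s)=\sum_{x:(s,x)\notin\Omega_1}q_xR(s,x)$ satisfies $|\hat r_0(s)-r_0(s)|\lesssim L\rho_R(u,v(s))$ for every $u$.*

*Proof.* Parts (a) and (b) and the first claim of (d) follow from Chernoff bounds. Part (c) is Hoeffding's inequality when $n(s,a)\ge L$ and is trivial otherwise.

For the rest of (d), assume $v=v(s)\ge1$, since the case $v=0$ is trivial. The successors outside $\Omega_1$ have $q$-mass at most $Lw(s)$. Conditionally on $\Omega_1$, Bernstein's inequality bounds the error by $O(L\sqrt{w(s)/v}+L/v)=O(L\rho_R)$. Truncation cannot increase the error, because $r_0(s)\le Lw(s)$. ∎

The next bound is uniform over test functions and flows, yet it costs only one factor of $S$.

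**Lemma B.2.** *With high probability, for all $N'\in[1,n]$, all $f\ge0$ satisfying (3) and $\|f\|_1\le1$, and all $g:\mathcal S\to[0,1]$,*
$$\langle f,|(\hat P-P)g|\rangle\le\sqrt{\kappa\langle f,\operatorname{Var}_Pg\rangle}+\kappa,\qquad\kappa\asymp SL/N'.\tag{7}$$

*Proof.* Condition on the state-action pairs in $\mathcal D_A$. Fix $g$ and $\lambda\in(0,1]$, and let
$$Y_s=\max_a\Big[n(s,a)\big(\lambda|(\hat P-P)g(s,a)|-\lambda^2\operatorname{Var}_Pg(s,a)\big)\Big]_+ .$$
The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{Y_s}\le2A+1$. The $Y_s$ are independent. Hence $\sum_sY_s\le S\log(2A+1)+z$ with probability at least $1-e^{-z}$.

Take a union bound over $g\in\{0,1/n,\dots,1\}^S$ and over dyadic $\lambda\in[1/(2n),1]$. Then $\sum_sY_s\lesssim SL$ for all these choices.

By (3), the pairs with $n(s,a)<L$ have total $f$-mass at most $2SL/N'$. The other pairs satisfy $\sum_af(s,a)/n(s,a)\le2/N'$ at each state. Therefore
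$$\langle f,|(\hat P-P)g|\rangle\le\lambda\langle f,\operatorname{Var}_Pg\rangle+O\Big(\frac{SL}{\lambda N'}\Big).$$
Optimizing $\lambda$ proves (7) on the grid. Rounding a general $g$ changes each mean and standard deviation by at most $1/n$, which $\kappa$ absorbs. ∎

### B.2 Auxiliary Lemmas

Call $f\in\mathbb R_+^{S}$ a *subflow* of a stochastic matrix $Q$ if $f\le(1-\gamma)d_0+\gamma fQ$. Iterating this inequality shows that a subflow is at most the occupancy of $Q$.

**Lemma B.3 (Stability of flows).** *Let $P$ and $\hat P$ be stochastic matrices on $\mathcal S$, and let $(P_1,P_2)$ be either ordering of them. Suppose that $f$ is a subflow of $P_1$ and satisfies the inequality in (7) for all $g$. Then $P_2$ has a subflow $f'\le f$ with $\|f-f'\|_1\le19\sqrt{H\kappa}$.*

*Proof.* Assume $H\kappa\le1$, since otherwise $f'=0$ works. By linear programming duality, the largest mass of a subflow $f'\le f$ of $P_2$ is
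$$\min_{V\ge0}\ (1-\gamma)\langle d_0,V\rangle+\langle f,(1-\psi)_+\rangle,\qquad\psi=V-\gamma P_2V.\tag{8}$$
Replace $V$ by $\min\{V,H\}$. This does not decrease $\psi$ where $V\le H$, and it gives $\psi\ge1$ elsewhere. So we may take $V=Hg$ with $g\in[0,1]^S$. Put
$$\sigma=\langle f,\operatorname{Var}_Pg\rangle,\qquad\eta=\sqrt{\kappa\sigma}+\kappa,\qquad G=\langle f,(\psi-1)_+\rangle .$$
Since $f$ is a subflow of $P_1$,
$$(1-\gamma)\langle d_0,V\rangle\ge\langle f,V-\gamma P_1V\rangle\ge\langle f,\psi\rangle-H\eta .$$
Thus the objective in (8) is at least $\|f\|_1+G-H\eta$.

It remains to bound $\eta$. Because $\operatorname{Var}(g^2)\le4\operatorname{Var}(g)$, (7) gives $\langle f,|(\hat P-P)g^2|\rangle\le2\eta$. So $\sigma_2=\langle f,\operatorname{Var}_{P_2}g\rangle$ satisfies $\sigma\le\sigma_2+4\eta$.

The nonnegative vector $(1-\gamma)d_0+\gamma fP_1-f$ has mass at most $1/H$. Hence $\gamma\langle f,P_1g^2\rangle\le\langle f,g^2\rangle+1/H$, and
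$$\gamma\sigma_2\le\langle f,g^2-(\gamma P_2g)^2\rangle+\frac1H+2\eta\le\frac{2\langle f,\psi_+\rangle+1}H+2\eta\le\frac{3+2G}H+2\eta .$$
As $\gamma\ge1/2$, we get $\sigma\le(6+4G)/H+8\eta$. Substitute this into the definition of $\eta$ and use $\sqrt{8\kappa\eta}\le\eta/2+4\kappa$:
$$H\eta\le5\sqrt{H\kappa}+4\sqrt{H\kappa G}+10H\kappa\le G+19\sqrt{H\kappa}.$$
So (8) is at least $\|f\|_1-19\sqrt{H\kappa}$. ∎

**Lemma B.4 (Planning).** *Let $N\ge2$. On the events of Lemmas B.1(a) and B.2:*

*(a) Every $f\in\mathcal Q(N')$ satisfies $\|(f-d^{\pi_f})_+\|_1\lesssim e(N')$.*

*(b) For some power of two $N_0\in(N/4,N/2]$, there is $f^\circ\in\mathcal Q(N_0)$ with $f^\circ\le d^\pi$ and $\|d^\pi-f^\circ\|_1\lesssim e(N)$.*

*Proof.* For (a), the state marginal of $f$ is a subflow of the empirical chain of $\pi_f$. Inequality (7) passes to this chain by the triangle inequality and the law of total variance. Lemma B.3 gives a nearby subflow of the true chain, which is at most $d^{\pi_f}$.

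For (b), we have $n^+(s,\pi(s))\ge Nd^\pi(s)/2$, so $d^\pi$ satisfies (3) at level $N_0$. Apply Lemma B.3 from the true chain of $\pi$ to its empirical chain. ∎

**Lemma B.5 (Testing).** *In ILfO and RLfO, with high probability, $\pi(s)$ survives at every state, and every surviving action $a$ satisfies*
$$\sum_x(q_x-p_x)_+\lesssim L\rho_I(u_0,v),\qquad\sum_{x:\,q_x\le L/v}(q_x-p_x)_+\lesssim L\rho_R(u_0,v),\tag{9}$$
*where $u_0=\min\{u(s,a),u(s,\pi(s))\}$ and $v=v(s)$.*

*Proof.* Condition on the starting states and actions in both datasets. The blocks are then independent, and the successors of $s$ in $\mathcal D_R$ have law $q$. Let $T$ be the sum that is squared on the left of (1).

*The action $\pi(s)$ survives.* If $a=\pi(s)$, the samples behind $X'$ and $Z$ are exchangeable. Given $\phi$ and their pooled values, $T$ has mean zero and variance at most
$$\frac{u+v}{uv(u+v-1)}\sum_x\phi_x^2(X'_x+Z_x).$$
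By Chebyshev's inequality, a round rejects with probability at most $1/10$. The rounds are independent given $\omega$, so a majority rejects with probability $e^{-\Omega(L)}$. Take a union bound over all tests.

*Distant actions are discarded.* Consider a test with $a'=\pi(s)$. Put $M=u+t$, $\ell=\min\{u,v\}$ and $\Delta=p-q$. Since $\mathbb EW_x=up_x+Mq_x$, Chernoff bounds give, with high probability,
$$\omega_x(up_x+Mq_x)\le2,\qquad1/\omega_x\le2L+2(up_x+Mq_x).$$
Condition on such weights, and let
$$D=\sum_x\omega_x\Delta_x^2,\qquad K=\sum_x\omega_x^2q_x^2\le\frac{4\min\{k,M\}}{M^2}.$$
We have $\mathbb E[T|\phi]=\langle\phi,\Delta\rangle$. This quantity has mean $D$ and variance at most
$$\frac1u\sum_x\omega_x^2\Delta_x^2(p_x+q_x)\le\frac{2D}{u^2}.$$
Next, $\mathbb E\phi_x^2\le\omega_x^2\big(\Delta_x^2+(p_x+q_x)/u\big)$ and $(p_x+q_x)^2\le8q_x^2+2\Delta_x^2$. Since $\omega_x\le1$,
$$\mathbb E\sum_x\phi_x^2(p_x+q_x)\le\frac{4D+8K}u.$$
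Given $\phi$, both the variance of $T$ and the mean of the right side of (1) are $O\big(\sum_x\phi_x^2(p_x+q_x)/\ell\big)$. Therefore $\operatorname{Var}T$ and the expected threshold are both $O((D+K)/(u\ell))$.

If $D^2$ exceeds a large multiple of $(D+K)/(u\ell)$, then Chebyshev's and Markov's inequalities show that each round rejects with probability at least $9/10$. So, with high probability, every survivor has $D\lesssim1/(u\ell)+\sqrt{K/(u\ell)}$. Where $q_x>p_x$, we have $1/\omega_x\le2L+4Mq_x$. Hence
$$\sum_x\frac{(q_x-p_x)_+^2}{L+Mq_x}\lesssim\Gamma:=\frac1{u\ell}+\frac1M\sqrt{\frac{\min\{k,M\}}{u\ell}}.\tag{10}$$

We now deduce (9). Its second sum is always at most $Lw$, where $w=w(s)$. Both bounds are therefore trivial if $u_0=0$ or $v=0$.

*First bound.* Take $u=u_0$ and $t=\min\{v,k\}$. Assume $k\le u\ell$, since otherwise $\rho_I=1$. By (10) and Cauchy–Schwarz on the support of $q$, the square of the first sum is $O(L(k+M)\Gamma)$. We have
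$$k+M\le2k+u,\qquad(k+M)\min\{k,M\}\le2kM,\qquad k/M\le1+k/\max\{u,v\}.$$
Consequently
$$(k+M)\Gamma\lesssim\frac1\ell+\frac k{u\ell}+\sqrt{\frac k{u\ell}+\frac{k^2}{u^2v}},$$
which gives the first bound.

*Second bound.* Take $u=\min\{u_0,\max\{v,k\}\}$ and $t=v$. Then $Mw\le2k$. The relevant successors have $q$-mass at most $Lw$, so Cauchy–Schwarz bounds the square of the second sum by $O(Lk\Gamma)$.

Put $z=wk^2/(u^2v)$. From $\max\{u,v\}\le k/w$, $\min\{k,M\}\le wM$ and $M\ell\ge uv$, we get $k\Gamma\le z/w^2+\sqrt z$. If $z\le w^4$, this is at most $2\sqrt z$. Otherwise $\rho_R=w$, and the trivial bound $Lw$ suffices. ∎

### B.3 Main Results

*Proof of Theorem 4.1.* Assume $\varepsilon^\star<1$, since otherwise there is nothing to prove. Then $N\ge2$. Work on the events above. Let $(\hat N,\hat f,\hat y)$ solve (4), and let $\mathrm{Val}$ be the optimal value.

**A bound for labeled data.** Lemma B.1(c) gives $r^-\le\hat PR\le r+O(\xi)$. Suppose that some $\beta(s)\ge0$ satisfies
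$$r^-(s,a)+B(s,a)\le r(s,a)+O(\xi(s,a))+\beta(s)\qquad\text{for all }s,a.\tag{11}$$
Write the reward part of (4) as $\langle\hat f-\hat y,r^-\rangle+\langle\hat y,r^-+B\rangle$. By (5) and Lemma B.4(a), it is at most $J(\hat\pi)+O(e(\hat N))+\langle\bar d,\beta\rangle$. For large $c_3$, this gives
$$\mathrm{Val}\le J(\hat\pi)+\langle\bar d,\beta\rangle.\tag{12}$$

**RL.** Here $B=0$, so we take $\beta=0$. Also $r^-\ge r-O(\xi)$. The feasible point $(N_0,f^\circ,0)$ gives $\mathrm{Val}\ge J(\pi)-O(e(N))$. Combine this with (12).

**PLfO.** We always have $B\le\hat r_0\le Lw(s)$, so we take $\beta(s)=Lw(s)$. Since $\bar d(s)\lesssim L(v(s)+1)/m$, we get $\langle\bar d,\beta\rangle\lesssim L^2Sk/m$.

Let $E=\{(s,x):\nu(s,x)\ge L/m\}$. Lemma B.1(b,c) gives $r^-\ge P(R\mathbf 1_E)-O(\xi)$, without any independence between the datasets. The comparator uses at most $Sk$ transitions, so $d^\pi(E^c)\le C_RSkL/m$. The point $(N_0,f^\circ,0)$ now gives
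$$\mathrm{Val}\ge J(\pi)-O(e(N))-C_RSkL/m .$$
Combine this with (12).

**The total testing error.** In RLfO and ILfO, put $\tau_\pi(s)=\tau(s,\pi(s))$ and $\mathcal T=\langle\bar d,\tau_\pi\rangle$. Let $\rho$ be the function that defines $\tau$.

States with $\min\{N,m\}d^\pi(s)<20L$ have total $\bar d$-mass $O(SL/\min\{N,m\})$. At every other state, Lemma B.1(a) gives
$$u(s,\pi(s))\ge\frac{Nd^\pi(s)}{10L},\qquad v(s)\ge\frac{md^\pi(s)}{10L},\qquad\bar d(s)\lesssim d^\pi(s).$$
Monotonicity and (6) imply $d\,\rho(Nd,md)\le\max\{d,1/S\}\,\rho(N/S,m/S)$ for all $d>0$. Summing over states,
$$\mathcal T\lesssim L^2\Big(\rho(N/S,m/S)+\frac S{\min\{N,m\}}\Big)\lesssim L^2\varepsilon^\star.\tag{13}$$

**RLfO.** We have
$$\tilde r-r=(\hat P-P)(R\mathbf 1_{\Omega_1})+(\hat r_0-r_0)+\sum_{x:(s,x)\notin\Omega_1}(q_x-p_x)R(s,x).$$
The first term is $O(\xi)$, because $\Omega_1$ is independent of $\mathcal D_A$. For a survivor and large $c_2$, Lemmas B.1(d) and B.5 bound the sum of the other two terms by $\tau(s,a)+\tau_\pi(s)$. So (11) holds with $\beta=\tau_\pi$.

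The action $\pi(s)$ survives, and for it the last term vanishes. Hence $r^-+B\ge r-O(\xi)-2\tau_\pi$ at $(s,\pi(s))$. This remains true if $B$ was reset because all recorded transitions were labeled, since then $r^-\ge r-O(\xi)$.

As $d^\pi\le\bar d$, the point $(N_0,f^\circ,f^\circ)$ is feasible. It gives $\mathrm{Val}\ge J(\pi)-O(e(N))-2\mathcal T$. Apply (12) and (13).

**ILfO.** The same point gives $\mathrm{Val}\ge1-O(e(N))-\mathcal T$. Let $o(s,a)=\sum_x\min\{p_x,q_x\}$. By Lemma B.5, every survivor has $1-o\le\tau+\tau_\pi$. Thus $B\le o+\tau_\pi$ for every action.

Decrease $\hat y$ to a vector $y'\ge0$ with $y'(s,a)\le d^{\hat\pi}(s,a)$ and $\sum_ay'(s,a)\le d^\pi(s)$. By Lemma B.4(a) and $d^\pi\le\bar d$, this can be done by removing mass at most $O(e(\hat N))+\|\bar d\|_1-1$. The measure
$$(s,x)\mapsto\sum_ay'(s,a)\min\{P(x|s,a),P(x|s,\pi(s))\}$$
lies below both transition occupancies, and its mass is $\langle y',o\rangle$. For large $c_3$, therefore,
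$$1-\mathrm{TV}(d^{\hat\pi},d^\pi)\ge\langle y',o\rangle\ge\mathrm{Val}-\mathcal T-(\|\bar d\|_1-1).$$
Finally, $\|\bar d\|_1-1\le\sqrt{SL/m}+SL/m$. Together with (13), this proves the theorem. ∎

## C Lower Bounds

We prove Theorem 4.2 one term at a time. Each construction has *source* states. At each source, the optimal action $\pi(s)$ is drawn independently and uniformly from $\{1,2\}$. Below, $c$ denotes a sufficiently small absolute constant.

### C.1 The Horizon Term

Take $S-1$ sources, let $d_0$ be uniform on them, and add one absorbing state. Staying at a source has reward one, and all other rewards are zero. At a source, the action $\pi(s)$ moves to the absorbing state with probability $1/(2H)$ and otherwise stays. Every other action leaves with probability $(1+\epsilon)/(2H)$, where $\epsilon\le1$.

At a source, the behavior policy plays each of actions 1 and 2 with probability $2/C$, and otherwise plays action 3. At the absorbing state it agrees with $\pi$.

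A source with leaving probability $\lambda\le1/H$ has occupancy $1/((S-1)(1+\gamma H\lambda))$. It follows that $d^\pi\le C\mu$. Neither $\mu$ nor $d^\pi(s,x)$ depends on the hidden actions. So we may reveal $R$ and, outside the RL scenario, take $\nu=d^\pi$. Then $\mathcal D_R$ adds no information.

The return from a source is $(1-\lambda)/(1+\gamma H\lambda)$, whose derivative in $\lambda$ is at most $-H/16$. The suboptimality is therefore at least $\epsilon/32$ times the average over sources of $1-\hat\pi(\pi(s)|s)$.

Flipping one hidden action changes the law of the data by $O(N\epsilon^2/(SH))$ in KL divergence. Take $\epsilon=c\min\{1,\sqrt{HS/N}\}$. By Pinsker's inequality, the learner errs at each source with constant probability. This proves the first term in all four scenarios.

### C.2 Reduction to One State

Let $K=\min\{k,\lfloor S/2\rfloor\}$. Form $\lfloor S/(2K)\rfloor$ groups, each with $K$ sources and $K$ *relay* states. Any remaining states are unreachable and absorbing. There are $S_0\ge S/4$ sources, and $d_0$ is uniform on them.

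A source moves to a relay in its group. A relay returns to a uniform source in its group, with reward one. Under every policy, each source has occupancy $1/((1+\gamma)S_0)$.

In each group, designate a *null* relay, a *common* relay, and $j=\lfloor K/2\rfloor-1\asymp k$ pairs of other relays. Actions other than 1 and 2 move to the null relay with reward zero. Moving to the common relay has reward one.

At a source, the behavior policy plays each of actions 1 and 2 with probability $1/C$, and otherwise plays action 3. At a relay, both it and $\pi$ play action 1. Thus $d^\pi\le C\mu$.

The remaining parameters are drawn independently across sources. The *gap* at a source is the mean reward of $\pi(s)$ minus that of the other action in $\{1,2\}$. It will always be nonnegative, so $\pi$ is optimal.

**Lemma C.1.** *Suppose that, for each source:*

*(a) except with probability $0.1$, the data can be simulated from an observation whose two laws, given $\pi(s)=1$ and $\pi(s)=2$, are within $1/4$ in TV;*

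*(b) with probability at least $0.9$, the instance satisfies the scenario's assumptions and the gap is at least $\epsilon$.*

*Then some valid instance has expected suboptimality $\Omega(\epsilon)$.*

*Proof.* By (a), an action drawn from $\hat\pi(\cdot|s)$ differs from $\pi(s)$ with probability at least $3/8-0.1$. With probability at least $3/8-0.2$, the event in (b) occurs as well. Each source has occupancy at least $1/(2S_0)$. Sum over the sources. ∎

**Lemma C.2.** *Let $D=\lceil\log_2(100k)\rceil$ and $\Lambda=1+10D^2$. There are random variables $U\in[1,\Lambda]$ and $U'\in\{0\}\cup[1,\Lambda]$ with $\Pr(U'=0)\ge1/4$ and $\mathbb EU=\mathbb EU'\le4$, such that*
$$\mathrm{TV}\big(\mathrm{Poi}(\lambda U),\mathrm{Poi}(\lambda U')\big)\le\frac1{100k}\qquad\text{whenever }\lambda\Lambda\le\tfrac12 .$$

*Proof.* No polynomial $g$ of degree at most $D$ is within $1/8$ of $1/x$ on $[1,\Lambda]$. Indeed, Markov's polynomial inequality would give $|g'|\le2D^2(9/8)/(\Lambda-1)<1/4$, whereas $g(1)-g(2)\ge1/4$.

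By Hahn–Banach duality, there are probability measures $\theta,\theta'$ on $[1,\Lambda]$ with equal moments up to order $D$ and $\int x^{-1}d(\theta-\theta')\ge1/4$. Put $z=\int x^{-1}d\theta\in[1/4,1]$. Give $U$ the law $\theta(dx)/(zx)$. Give $U'$ the law $\theta'(dx)/(zx)$ on $[1,\Lambda]$, with its remaining mass at zero.

That mass is at least $1/4$, both means equal $1/z$, and the moments agree up to order $D+1$. Expanding the Poisson probabilities in power series bounds the distance by $\sum_{i>D+1}(2\lambda\Lambda)^i/i!\le2^{-D}$. ∎

### C.3 Demonstrations

We may assume $N\ge S$, since otherwise Appendix C.1 gives a constant lower bound. We may also assume $m\ge S$. Extra demonstrations only help, and the claimed rates are constant at $m=S$.

At each source we draw nonnegative vectors $q,p$ on the relays, both with mass one on the common relay and with the same total $T\ge1$. The action $\pi(s)$ has kernel $q/T$. The other action in $\{1,2\}$ has kernel $p/T$.

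A record that starts at a relay can be simulated from a record that starts at a source, by taking one known step. So we may give the learner $n$ and $m$ source records.

Put $u=c'N/S$ and $v=c'm/S$ for a large constant $c'$. At a fixed source, consider conditionally independent Poisson histograms with means $uq$ and $up$ for the two actions, and $vq$ for the demonstrator. By Markov's and Chebyshev's inequalities, with probability at least $0.9$ their totals exceed the actual counts. The data at this source can then be obtained by subsampling. Data from other sources are independent of the hidden action, and all labels will equal one in the RLfO instances.

It therefore suffices to bound the distance between the laws of the histograms under the two values of $\pi(s)$.

**Two constructions.** Fix $0<\alpha\le h$ and $0<\eta\le1/2$. Each pair of relays is independently *masked* with probability $\eta$. A masked pair has $p=q=(h,h)$ and reward one. For an unmasked pair, draw a uniform sign $\sigma$ and use one of the following.

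- **(I)**, when $v\le u$: $\ q=(b,b)+\sigma(\alpha,-\alpha)$ and $p=(b,b)-\sigma(\alpha,-\alpha)$.
- **(II)**, when $u<v$: $\ q=(b_1,b_2)$ and $p=q+\sigma(\alpha,-\alpha)$.

The levels $b,b_1,b_2$ lie in $[\alpha,h]$. In (II) they may be random, independently of $\sigma$. The reward is one where $q>p$ and zero on the other relay of the pair.

Put $M=\max\{u,v\}$ and $\ell=\min\{u,v\}$.

**Lemma C.3.** *If $u\alpha^2\le h$ and $M(h-b)^2\le h$ for every level $b$, then the two laws satisfy*
$$\mathrm{TV}^2\lesssim\frac{k\,u\ell\,\alpha^4}{\eta h^2}.\tag{14}$$

*Proof.* Let $F_\lambda$ be the product Poisson law with mean vector $\lambda$, and let $\lambda^0$ be the mean vector of a masked pair. Use the inner product $\langle F,G\rangle_0=\sum FG/F_{\lambda^0}$, which factorizes over coordinates. Direct summation gives
$$\langle F_\lambda,F_{\lambda'}\rangle_0=\exp\sum_i\frac{(\lambda_i-\lambda^0_i)(\lambda'_i-\lambda^0_i)}{\lambda^0_i}.\tag{15}$$
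The two laws $Q_1,Q_2$ of the counts on one pair are both at least $\eta F_{\lambda^0}$. Their squared Hellinger distance is thus at most $\|Q_1-Q_2\|_0^2/\eta$. This distance is subadditive over independent pairs and bounds $\mathrm{TV}^2$. So it suffices to prove $\|Q_1-Q_2\|_0^2\lesssim u\ell\alpha^4/h^2$.

In (I), given $\sigma$ and $\pi(s)=1$, let $F_\sigma$ be the law of the two action histograms and $G_\sigma$ that of the demonstrator's histogram. Swapping the actions replaces $F_\sigma$ by $F_{-\sigma}$. Hence
$$Q_1-Q_2=\tfrac{1-\eta}2(F_+-F_-)\otimes(G_+-G_-).$$
By (15),
$$\|G_+-G_-\|_0^2=4e^{2v(h-b)^2/h}\sinh(2v\alpha^2/h)\lesssim v\alpha^2/h .$$
The same identity holds for $F$, with $2u$ in place of $v$. Multiplying proves the claim.

In (II), compare each $Q_i$ with the law obtained by setting $p=q$. By convexity we may fix the levels. Let $F$ be the Poisson law with mean $uq$, and let $\bar F$ be the average over $\sigma$ of the law with mean $up$. Put
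$$\chi=\frac uh\|q-(h,h)\|_2^2,\qquad\zeta=\frac{2u\alpha^2}h,\qquad\beta=\frac{u\alpha(b_1-b_2)}h .$$
Then $\chi,\zeta\le2$ and $\beta^2\le\chi\zeta$. By (15),
$$\|\bar F-F\|_0^2=e^\chi\big[(\cosh\beta-1)^2+\cosh^2\!\beta\,(\cosh\zeta-1)+\sinh^2\!\beta\,\sinh\zeta\big]\lesssim\zeta^2 .$$
The laws of the other two histograms have norm $O(1)$, again by (15). This proves the claim. ∎

We will take $\alpha=\epsilon/k$. In each application, $\mathbb ET=O(1)$, and each pair contributes at least $\alpha/T$ to the gap with probability at least $1/8$. Since $k\ge c_0$, Markov's and Chebyshev's inequalities give a gap of $\Omega(\epsilon)$ with probability at least $0.9$.

**The term $v^{-1/2}$ in ILfO.** For this term, use a single pair, with $q=(1+\sigma\epsilon,1-\sigma\epsilon)$, $p$ its mirror image, and rewards as above. Even after both action kernels are revealed, the hidden action is uniform. The two possible laws of the demonstrator's histogram have KL divergence $O(v\epsilon^2)$. Take $\epsilon=c/\sqrt v$.

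**The term $(k/(u\ell))^{1/4}$ in ILfO.** If $u>k\ell$, this term is at most $v^{-1/2}$. Otherwise, take all levels equal to $h=1/k$, and take $\eta=1/2$ and $\epsilon=c\min\{1,(k/(u\ell))^{1/4}\}$. Then $u\epsilon^2\le k$, so Lemma C.3 applies. The right side of (14) is $O(u\ell\epsilon^4/k)=O(c^4)$.

**The remaining term, with all labels equal to one.** Take
$$h=1/M,\qquad\eta=\tfrac12\min\{1,M/k\},\qquad w'=\min\{1,k/M\},$$
$$\epsilon=\frac c\Lambda\min\Big\{w',\Big(\frac{w'k^2}{u^2v}\Big)^{1/4}\Big\}.\tag{16}$$
The conditions of Lemma C.3 hold for all levels in $[\alpha,h]$. The right side of (14) is $O(u^2v\epsilon^4/(w'k^2))=O(c^4)$.

If $v\le u$, use (I) with $b=\alpha$. The reward then equals one on the support of $q$.

If $u<v$, draw independent $U,U'$ from Lemma C.2 for each unmasked pair, and set
$$q=\alpha(U,U'),\qquad p=\alpha(U-1,\,U'+1).$$
Place the two coordinates in random order, and give reward one exactly where $q>0$. A pair with $U'=0$ contributes $\alpha/T$ to the gap.

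The three counts at the coordinate with level $U'$ are a randomized function of one $\mathrm{Poi}((2u+v)\alpha U')$ variable, and $(2u+v)\alpha\Lambda\le1/2$. So replacing every $U'$ by an independent copy of $U$ changes each law by at most $1/100$ in TV. After this replacement, the histograms follow construction (II) with levels in $[\alpha,h]$, and (14) applies.

Lemma C.1 now gives a lower bound of order (16) for both RLfO and ILfO. If $N\le\max\{m,Sk\}$, then (16) is $\Omega(\rho_R(N/S,m/S)/\Lambda)$, which proves the RLfO case.

For ILfO with $M\le k$, (16) gives the last term of $\rho_I$, up to the factor $\Lambda=O(\log^2k)$. For $M>k$, that term is at most $(k/(u\ell))^{1/4}$. Since $\rho_I(u,v)\asymp\rho_I(N/S,m/S)$, this proves the ILfO case.

### C.4 General Reward Data

Use the MDP of Appendix C.2 with known dynamics. Action $i\in\{1,2\}$ moves to the $i$-th relay of each pair with probability $\epsilon/j$, and to the common relay with probability $1-\epsilon$. The dynamics data then carry no information.

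At each source, assign an independent level to each paired relay. Its law is that of $U$ for the relays of $\pi(s)$, and that of $U'$ for the relays of the other action. The reward is one where the level is positive and zero otherwise. Since $k\ge c_0$, the gap is at least $\epsilon/8$ with probability at least $0.95$.

Put $z=100m$ and $\lambda=\min\{1/(2\Lambda),\,z/(S_0j)\}$. Give each transition into a paired relay an intensity equal to $\lambda$ times its level. Give every other transition the intensity $z(d^1+d^2)(s,x)$, where $d^i$ is the occupancy of always playing action $i$. Let $I$ be the total intensity, and obtain $\nu$ by dividing the intensities by $I$. Every label drawn from $\nu$ equals one.

By Markov's inequality, $I\le802z$ with probability at least $0.99$. On this event,
$$\frac{d^\pi(s,x)}{\nu(s,x)}\le802\max\Big\{1,\frac{\epsilon z}{S_0j\lambda}\Big\}.$$
Taking $c_0\ge802$, the coverage condition holds for
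$$\epsilon=\min\Big\{1,\frac{C_RS_0j\lambda}{802z}\Big\}\gtrsim\min\Big\{1,\frac{C_RSk}{m\Lambda}\Big\}.$$

The returns from relays alone have intensity at least $2z/3$. So a Poisson histogram with these intensities has at least $m$ points with probability above $0.9$, and $\mathcal D_R$ can then be simulated from it. By Lemma C.2, flipping one hidden action changes the law of this histogram by at most $2j/(100k)\le1/100$ in TV. Lemma C.1 gives the PLfO term, which completes the proof of Theorem 4.2. ∎

## References

- Azar, Munos and Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Batu, Fortnow, Rubinfeld, Smith and White (2000). Testing that distributions are close. *FOCS*.
- Chan, Diakonikolas, Valiant and Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Daskalakis, Kamath and Wright (2018). Which distribution distances are sublinearly testable? *SODA*.
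- Diakonikolas and Kane (2016). A new approach for testing properties of discrete distributions. *FOCS*.
- Gerber, Han and Polyanskiy (2023). Minimax optimal testing by classification. arXiv:2306.11085.
- Gerber and Polyanskiy (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.
- Kidambi, Chang and Sun (2021). MobILE: Model-based imitation learning from observation alone. arXiv:2102.10769.
- Li, Boots and Cheng (2023). MAHALO: Unifying offline reinforcement learning and imitation learning from observations. arXiv:2303.17156.
- Li, Shi, Chen, Chi and Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. arXiv:2204.05275.
- Ma, Shen, Jayaraman and Bastani (2022). Versatile offline imitation from observations and examples via regularized state-occupancy matching. arXiv:2202.02433.
- Morin, Byeon, Jolicoeur-Martineau and Lachapelle (2026). On the sample efficiency of inverse dynamics models for semi-supervised imitation learning. arXiv:2602.02762.
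- Ozdaglar, Pattathil, Zhang and Zhang (2023). Offline reinforcement learning via linear-programming with error-bound induced constraints. arXiv:2212.13861.
- Rajaraman, Yang, Jiao and Ramchandran (2020). Toward the fundamental limits of imitation learning. *NeurIPS*.
- Rashidinejad, Zhu, Ma, Jiao and Russell (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. arXiv:2103.12021.
- Sun, Vemula, Boots and Bagnell (2019). Provably efficient imitation learning from observation alone. arXiv:1905.10948.
- Syed, Bowling and Schapire (2008). Apprenticeship learning using linear programming. *ICML*.
- Torabi, Warnell and Stone (2018). Generative adversarial imitation from observation. arXiv:1807.06158.
- Wu and Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- Yin and Wang (2021). Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. arXiv:2105.06029.
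- Yu, Kumar, Chebotar, Hausman, Finn and Levine (2022). How to leverage unlabeled data in offline reinforcement learning. *ICML*.
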